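# What Constant Regret Forces: World Models in Arbitrary Environments and Bayesian Beliefs in Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a capable agent model its world when that world is not a fully observed Markov process? We prove that it must, with no assumption on the environment. Suppose an agent chooses between two events and always succeeds with at least a fixed fraction of the optimal probability. Any fraction will do if the agent is deterministic, and any fraction above one half if it is stochastic. From these choices alone we extract, in polynomial time, a simulator and a next-observation predictor whose *total* error is bounded independently of the horizon. For optimal agents the bound is one bit, up to arbitrarily small slack.

For finite communicating POMDPs we determine exactly what goals over observations identify, answering questions of Richens et al. (2025) and Cifuentes (2026). We then prove a converse to the sufficiency of belief states. In almost every POMDP, any constant regret below one forces a recurrent agent's memory to encode the Bayesian posterior, with total error $O(\log n)$ over $n$ steps. The least number of memory states is $n^{D+o(1)}$ when the belief attractor has box dimension $D$.

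## 1 Introduction

Does competence require a world model when nothing is assumed about the world?

A model and a Bayesian belief are enough for optimal control (Åström, 1965). Selection theorems (Wentworth, 2021) ask whether they are also needed. Richens et al. (2025) showed that, in a fully observed Markov process, an agent with bounded regret on multi-step goals determines the transition kernel. They left partial observability open.

Two partial answers are known. Cifuentes (2026) treats goals that refer to the hidden states, and poses the case of goals over observations as a problem. Nayebi (2026) recovers the probabilities of individual tests from bets against external lotteries, and recovers a linear predictive model when its core tests are supplied. He also shows that memory must separate histories that call for opposite bets. His error bounds vanish only when the regret does.

These recovery proofs either repeat one transition many times or compare it with a lottery of known odds. In a general environment neither is available. The agent tells us only which of two events is more likely, and it may be wrong by a constant factor. Used one step at a time, such answers leave a constant error at every step.

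**Our contribution.** We show that the constant is paid only once. An extraction procedure combines the agent's rough comparisons into a model with bounded total error, and its cost does not depend on any number of hidden states. A second argument shows that errors in the agent's *memory* are paid repeatedly, so constant regret forces them to vanish.

| Environment | Goals | Structure forced |
|---|---|---|
| Arbitrary | Either-or choices | Efficient simulator and predictor; one model for all policies (Thms. 1–2) |
| Communicating POMDP | Goals over observations | Exactly the long-run observable law (Thm. 3) |
| Almost every POMDP | Goals with many decisions | Bayesian belief in memory; memory size $n^{D+o(1)}$ (Thms. 4–5) |

The results go beyond earlier work in three ways. **(i)** Model recovery needs no Markov property, stationarity, finite state space or rank condition. **(ii)** The goals mention neither hidden states nor lotteries. **(iii)** The error per step tends to zero while the regret stays fixed. They support one principle:

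> A bounded loss in success probability leaves room for only a bounded amount of predictive ignorance, however long the horizon.

## 2 Related Work

Our agents and our worst-case notion of regret follow Richens et al. (2025). Cifuentes (2026) and Lu et al. (2026) sharpen the rates for finite transition kernels. Letcher et al. (2026) and Batra (2026) study identification of Markov dynamics from values and from optimal actions. Yamin et al. (2026) show that memory must separate hidden domains with conflicting optimal actions. They decode local dynamics under the assumption that memory already determines the values of probe goals.

The report bit and the goal-independent memory come from Nayebi (2026). So does the basic step of our memory argument, that two aliased histories cannot both be served by one bet. Lu et al. (2026) observe that the errors of a suboptimal deterministic Markov policy compound on deep goals.

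Measuring a probability by counting comparable events goes back to Savage (1954). Random pruning of a tree appears in Knuth (1975) and Aldous and Vazirani (1994). We analyze it by conditioning on the survival of one path, as is done for conditional particle filters (Andrieu et al., 2018). Rohatgi et al. (2025) and Golowich et al. (2026) sample from imperfect *numerical* values, whereas we have only comparisons. Theorem 2 uses the normalization of Shtarkov (1987) in the sequential form of Liu et al. (2024). The passage from domination to bounded total error is Solomonoff's (1978).

The geometry of beliefs was studied by Blackwell (1957), and has been found in trained transformers (Shai et al., 2024). Marzen and Crutchfield (2017) and Jurgens and Crutchfield (2021) relate its dimension to the cost of prediction; see also Feng and Meng (2026) on recursive memory. Our lower bound assumes competence at control, and no predictive accuracy.

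## 3 Notation and Constants

**Environments.** Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, each with at least two elements. A *word*, or history, is a finite string over $\Sigma=\mathcal A\times\mathcal O$. The empty word is $\varnothing$. An *environment* is any family of distributions $P(o\mid h,a)$, conditioned on the initial observation if there is one. We write $P(w)$ for the probability of the observations in $w$ when its actions are played, and $P_h(w)=P(hw)/P(h)$. Logarithms are natural.

**Plans and options.** A *plan* $\sigma$ assigns an action to each history. An *option* $U$ is a finite prefix-free set of words that follow a common plan. Its probability is $P(U)=\sum_{u\in U}P(u)$.

**Goals.** An *observation goal* of depth $n$ is a nonempty set $G\subseteq\Sigma^n$. It is achieved if the first $n$ steps form a word of $G$. A shorter word stands for all its extensions. These goals are disjunctions of the sequential goals of Richens et al., written over observations with only "now" and "next".

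In the *either-or goal* for options $U,W$, the agent first names one of them, using a report bit that does not affect the environment. It succeeds if the trajectory begins with a word of the named option. If $U$ and $W$ start with different actions, the first action can serve as the report, and the goal is just the observation goal $U\cup W$.

**Regret.** An agent $\pi$ maps a goal and a history to a distribution over its choices. Let $V^\pi$ be its success probability and $V^\star$ the optimal one. The agent is *$\delta$-competent* on a family of goals if $V^\pi\ge(1-\delta)V^\star$ for each of them. A query returns its choice probabilities. Define

$$
K=\begin{cases}1/(1-\delta),&\pi\text{ deterministic},\ \delta<1,\\ 1/(1-2\delta),&\pi\text{ stochastic},\ \delta<\tfrac12,\end{cases}
\qquad \Gamma=K^2(K+1),\qquad \Lambda=\log\frac1{1-\delta}.
$$

Sections 4 and 5.2 assume one of these two cases. Sections 5.3 and 5.4 allow stochastic agents with any $\delta<1$.

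The agent *prefers* $U$ to $W$ if it commits to $U$ with probability at least $1/2$. Otherwise it prefers $W$. The next lemma is the usual first step in this literature.

**Lemma 1 (Competence gives rough comparisons).** If the agent is $\delta$-competent on an either-or goal, then
$$P(\text{other option})\le K\,P(\text{preferred option}).\tag{1}$$

## 4 World model recovery in arbitrary environments

**Extraction setup.** Fix a horizon $n$ and a plan $\sigma$. A *leaf* is a word of length $n$ that follows $\sigma$. The procedure has integer parameters $m,J,R$ and keeps a list $\mathcal L$, initially $\{\varnothing\}$. Each round has three steps.

1. Compare every two members of $\mathcal L$, once each. Let $u$ be a member with the most wins.
2. Add the other members one at a time to a bundle. Whenever the agent prefers the bundle to $\{u\}$, close it and start a new one. Let $k$ be the number of closed bundles, and put $g=1/((1+K)(1+Kk))$.
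3. Do one of the following.
   - **Split**, if $k\ge m$. Color the members red or blue independently and uniformly. Toss a fair coin to decide which color to keep.
   - **Expand**, if $k<m$ and $|u|<n$. Replace $u$ by its $|\mathcal O|$ one-step extensions under $\sigma$.
   - **Offer**, if $k<m$ and $|u|=n$. With probability $g$, output $u$ and stop. Otherwise delete $u$.

The procedure aborts when the list is empty, after $J$ splits, or after $R$ rounds.

**Theorem 1 (Efficient recovery in every environment).** Let $\varepsilon\in(0,\tfrac12)$. There are two randomized algorithms that query the agent and the plan, run in time polynomial in $n,|\mathcal O|,K,1/\varepsilon$, and satisfy the following in every environment where the agent is $\delta$-competent on either-or goals of depth at most $n$.

(a) *Simulator.* The first outputs a leaf whose law $Q$ satisfies
$$Q(w)\ge\frac{1-\varepsilon}{\Gamma}\,P(w)\qquad\text{for every leaf }w.$$

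(b) *Predictor.* The second reads the histories $H_t$ generated by $\sigma$ and outputs distributions $\hat p_t$ for the next observation, with
$$\sum_{t=0}^{n-1}\mathbb E\,\mathrm{KL}\big(P(\cdot\mid H_t,\sigma(H_t))\,\big\|\,\hat p_t\big)\le\log\Gamma+\varepsilon.$$

Competence is used only on goals that compare one word with polynomially many others. By Pinsker's inequality, the average total variation error is at most $\sqrt{(\log\Gamma+\varepsilon)/(2n)}$.

The comparison errors do not accumulate because $g$ never exceeds the true share of $u$ in the list. Passing over other leaves therefore costs a given leaf nothing, and splits are nearly unbiased. The factor $\Gamma$ is lost only when the leaf itself is offered.

If efficiency is not required, one model serves all plans and all horizons.

**Theorem 2 (One model for all policies).** The agent's preferences and the number $K$ determine an environment $\widehat P$ with the following property. Whenever the agent is $\delta$-competent on all either-or goals in $P$,
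$$P(w)\le\Gamma\,\widehat P(w)\qquad\text{for all words }w.$$
Consequently, under any policy,
$$\sum_{t=0}^{\infty}\mathbb E\,\mathrm{KL}\big(P(\cdot\mid H_t,A_t)\,\big\|\,\widehat P(\cdot\mid H_t,A_t)\big)\le\log\Gamma .$$
Competence up to depth $n$ gives the same conclusions for the first $n$ steps.

For an optimal agent $\Gamma=2$, so the model loses at most one bit over an infinite lifetime. Nayebi (2026, Proposition 1) shows that fair bets need not identify the predictive state. Theorem 2 bounds what either-or choices can leave unidentified.

**Corollary 1 (Memory keeps nearly all predictive information).** Suppose that after every history $h$ the agent is $\delta$-competent on either-or goals in $P_h$, and that its report depends on $h$ only through a memory $M(h)$. Let $H$ be a random history, and let $F$ be a continuation of any length generated by a fixed plan. Then $I(H;F\mid M(H))\le\log\Gamma$.

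The report bit can be removed when the environment has some randomness. Call $P$ *$\kappa$-noisy*, for $\kappa>0$, if $P(o\mid h,a)\le1-\kappa$ always.

**Corollary 2 (No report bit).** In $\kappa$-noisy environments, Theorem 1 holds with $K$ replaced by $2K^2$ for agents that are $\delta$-competent on observation goals up to depth $O(\kappa^{-1}(n\log|\mathcal O|+\log(K/\varepsilon)))$. The running time is also polynomial in $1/\kappa$.

**Proposition 1 (Limits of recovery).**

(a) For deterministic agents, no constant below $K+1$ can replace $\Gamma$ in Theorem 2 for all $n$. In particular, the constant $2$ is exact for optimal agents.

(b) One stochastic agent is $\tfrac12$-competent on all either-or goals in every environment.

(c) Average regret does not suffice. One deterministic agent has the following property. For every distribution on depth-$n$ either-or goals and every model $\widehat P$, there is an environment where its average regret is $O(1/n)$ and $\widehat P$ has total error $\Omega(n)$. Regret here is $1-V^\pi/V^\star$, taken to be zero when $V^\star=0$.

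(d) With neither a report bit nor noise, one agent can be optimal on all observation goals whatever the law of the observations under some fixed plan.

## 5 Selection theorems for finite POMDPs

### 5.1 Setup and Notation

**POMDP.** A POMDP $E$ has a finite hidden state space $\mathcal X$, transitions $T(x'\mid x,a)$, emissions $Z(o\mid x')$ and an initial distribution. Let $P_b$ and $P_x$ be the environments started from a belief $b$ and from a state $x$. Let $F_y(b)$ be the Bayesian update of $b$ after the word $y$, and let $b(h)$ be the posterior after the history $h$.

**Long-run law.** The POMDP is *communicating* if every state can be reached from every other by some action sequence. Under uniformly random actions, the hidden chain then has a unique stationary distribution $\nu$. We call $\overline P=P_\nu$ the *long-run law*. It determines the minimal predictive state representation of the stationary system, up to a change of basis (Littman et al., 2001).

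**Regularity.** The POMDP is *regular* if all entries of $T$ and $Z$ are positive and the functions $P_x$, $x\in\mathcal X$, are linearly independent. The second condition says that different beliefs make different predictions. Lebesgue-almost every POMDP is regular (Lemma 2), even with two observations and many hidden states.

### 5.2 What observation goals identify

**Theorem 3 (Identification).** Suppose one agent is $\delta$-competent on all observation goals in two environments $P$ and $P'$.

(a) If both are communicating POMDPs, of any sizes and with any initial distributions, then $\overline P=\overline{P'}$.

(b) If both are noisy, finite-state or not, then $P(w)\le K^2P'(w)$ for all $w$. For an optimal agent this gives $P=P'$.

Conversely, two communicating POMDPs with the same long-run law, each started from its stationary distribution, have the same optimal agents.

This answers the question of Cifuentes (2026). A property of $(T,Z)$ can be recovered from every competent agent, whatever the initial distribution, *if and only if it is a function of the long-run law*. It also answers the question of Richens et al. (2025) about latent variables. The agent must know them exactly to the extent that unlimited experimentation would reveal them. See Allman et al. (2009) for conditions under which an observable law determines hidden parameters.

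### 5.3 Belief necessity

A single bet cannot force accurate beliefs at arbitrary constant regret. In a regular POMDP, all beliefs give each event the same probability up to a constant factor (Lemma 2). An agent with no memory therefore has regret bounded below one on every single bet. We turn to goals that involve many decisions.

**Recurrent setup.** A *recurrent agent* has a memory $M(h)$ with values in an arbitrary set, updated by a rule $M(hao)=f(M(h),a,o)$. It acts by
$$\pi(a\mid M(h),\,G/h),\qquad G/h=\{w:hw\in G\}.$$
Thus it sees its memory and what remains to be done. The policy may be stochastic. This is Nayebi's goal-independent memory combined with goal progression (Bacchus and Kabanza, 2000; Vaezipoor et al., 2021). The optimal belief-based agent has this form.

**Theorem 4 (Memory encodes the Bayesian belief).** For every regular POMDP there is a constant $C$ with the following property. Let a recurrent agent be $\delta$-competent on observation goals of depth at most $2n$, for some $\delta<1$. Then there is a map $\varphi$ from memory states to beliefs such that
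$$\sum_{t=0}^{n-1}\mathbb E\,\big\|\varphi(M(H_t))-b(H_t)\big\|_1\le C(1+\Lambda)(\Lambda+\log 2n),\tag{2}$$
where $H_t$ is the history under uniformly random actions.

For fixed $\delta$ the average error is $O(\log n/n)$. It tends to zero even if the agent attains only an $e^{-o(\sqrt n)}$ fraction of the optimal success probability.

**Corollary 3 (Bayes' rule and representational convergence).** In the setting of Theorem 4, write $M_t=M(H_t)$ and $H_{t+1}=H_tY_t$. Up to a change in $C$, the bound (2) also holds for
$$\sum_{t<n-1}\mathbb E\,\big\|\varphi(M_{t+1})-F_{Y_t}(\varphi(M_t))\big\|_1
\quad\text{and}\quad
\sum_{t<n}\mathbb E\,\big\|\varphi(M_t)-\varphi'(M'_t)\big\|_1,$$
where $M',\varphi'$ belong to any second such agent.

Read through $\varphi$, the memory update is Bayes' rule, and all competent agents share this representation. Neither minimality nor vanishing regret is assumed.

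### 5.4 Memory size

The *belief attractor* is
$$\mathcal B=\bigcap_{L\ge0}\ \bigcup_{y\in\Sigma^L}F_y(\Delta(\mathcal X)).$$
Let $\mathcal N(\varepsilon)$ be the largest number of points of $\mathcal B$ at pairwise $\ell_1$ distance greater than $\varepsilon$. Let $N_\delta(n)$ be the least number of memory states of a recurrent agent that is $\delta$-competent on observation goals of depth at most $n$.

**Theorem 5 (Memory scaling law).** Fix a regular POMDP and $\delta\in(0,1)$. There are $c,C>0$ such that, for all large $n$,
$$\mathcal N\!\left(\frac{C\log n}{n}\right)\le N_\delta(n)\le\mathcal N\!\left(\frac cn\right)+C.$$
In particular, if $\mathcal B$ has box dimension $D$, then $N_\delta(n)=n^{D+o(1)}$.

The upper bound is attained by a rounded Bayes filter. No recurrent architecture has a better exponent, and the exponent does not depend on $\delta$.

## 6 Discussion

The need for a world model does not come from Markov structure. In any environment, an efficient competent agent yields an efficient predictor, so building the first is at least as hard as building the second. The simulator also bounds risk. Under the chosen plan, no event is more than $\Gamma/(1-\varepsilon)$ times as likely in the world as in simulation.

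The results have limits. They assume worst-case regret, and Proposition 1(c) shows that a fixed average cannot replace it in Theorems 1 and 2. Those theorems measure error along trajectories, so they do not replace the entrywise bounds known for finite kernels. For deterministic agents with $\delta>0$, the best domination constant lies between $K+1$ and $K^2(K+1)$, and we have not determined it.

Theorems 4 and 5 use regularity and deterministic memory updates, and their goals may have long descriptions. They show that the belief can be decoded from memory, but not that the decoder is simple. Whether competence can force a linear decoder, as observed by Shai et al. (2024), remains open.

# Supplementary Material

## A Proof of Lemma 1

Let $p$ be the probability of the preferred option and $p'$ that of the other. We may assume $p'>p$, so $V^\star=p'$. A deterministic agent has $V^\pi\le p$. A stochastic agent has $V^\pi\le(p+p')/2$. In both cases $V^\pi\ge(1-\delta)p'$ gives $p'\le Kp$. ∎

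## B Proof of Theorem 1

The proof uses competence only through (1). For $\xi\in(0,\tfrac14]$, set
$$\tau=\xi|\mathcal O|^{-n},\qquad J=\Big\lceil\log_2\frac1{\xi\tau}\Big\rceil,\qquad m=\Big\lceil\frac{K^3J}{\xi}\Big\rceil,$$
$$R=J+1+\Big\lceil(n+1)(1+K)(1+Km)\log\frac{n+1}\tau\Big\rceil .$$
The list is always an option with at most $R|\mathcal O|$ members. A run therefore takes time polynomial in $n,|\mathcal O|,K,1/\xi$.

We separate the randomness into *coins* and a *seed*. The coins choose colors and decide offers. The seed $r$ holds an independent coloring for each possible sequence of earlier coin outcomes, and is sampled as needed. Let $Q_r(h)$ be the probability, given $r$, that the procedure outputs a leaf beginning with $h$.

**1. One round.** Suppose some member of $\mathcal L$ has probability at least $\tau$, and let $v^*$ be the most probable member. Either $u=v^*$, or $u$ beats $v^*$, or $u$ beats a member that beats $v^*$. Otherwise $v^*$ would have more wins than $u$ (Landau, 1953). By (1),
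$$P(v)\le K^2P(u)\qquad\text{for all }v\in\mathcal L.\tag{3}$$

A closed bundle has probability at least $P(u)/K$. Before its last member was added it had probability at most $KP(u)$, so it now has at most $(K+K^2)P(u)$. The unclosed bundle has at most $KP(u)$. Hence
$$(1+k/K)P(u)\le P(\mathcal L)\le(1+K)(1+Kk)P(u).$$
Since $1+Kk\le K(K+k)$, this gives
$$g\le\frac{P(u)}{P(\mathcal L)}\le\frac K{K+k}\le\Gamma g.\tag{4}$$
In a split, (3) and (4) show that every member satisfies
$$P(v)/P(\mathcal L)\le K^3/m\le\xi/J.\tag{5}$$
Note that we used (1) only for comparisons in which one side has probability at least $\tau/K^2$.

**2. The run that keeps a given leaf.** Fix a leaf $w$ with $P(w)\ge\tau$. Given $r$, only one sequence of coin outcomes can output $w$. It keeps the color of the prefix of $w$ in each split, rejects all other offers, and accepts $w$. Call this the $w$-run.

Write $\mathcal L'$ for the list after a round, and put
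$$Y=\prod_{\text{splits of the }w\text{-run}}\frac{2P(\mathcal L')}{P(\mathcal L)}.$$
In a split, the prefix $v$ of $w$ is kept, and each other member is kept with probability $1/2$ over the seed. Given the earlier rounds, the new factor has mean $1+P(v)/P(\mathcal L)$. There are at most $J$ splits, so (5) gives
$$\mathbb E_rY\le(1+\xi/J)^J\le e^\xi.\tag{6}$$

**3. If $Y<1/\xi$, the $w$-run does not abort.** The list always contains a prefix of $w$, so it is nonempty and $P(\mathcal L)\ge\tau$. After $J$ splits we would have $\tau\le P(\mathcal L)\le2^{-J}Y$, which forces $Y\ge1/\xi$.

To count the other rounds, consider
$$\Phi=\sum_{v\in\mathcal L}P(v)(n+1-|v|).$$
It starts at $n+1$, never increases, and stays at least $\tau$. An expansion or a rejection lowers it by $P(u)$. By (4) and $k<m$,
$$P(u)\ge\frac{\Phi}{(n+1)(1+K)(1+Km)}.$$
So there are at most $R-J-1$ such rounds, and the run reaches $w$ in time.

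**4. Telescoping.** Suppose $Y<1/\xi$. Then $Q_r(w)$ is a product with one factor for each round of the $w$-run.

- An expansion contributes $1=P(\mathcal L')/P(\mathcal L)$.
- A rejection contributes $1-g\ge P(\mathcal L')/P(\mathcal L)$, by (4).
- A split contributes $1/2$, which is $P(\mathcal L')/P(\mathcal L)$ divided by its factor in $Y$.
- The acceptance contributes $g\ge P(w)/(\Gamma P(\mathcal L))$, by (4).

The first list has probability one. Therefore
$$Q_r(w)\ge\frac{P(w)}{\Gamma Y}\qquad\text{whenever }P(w)\ge\tau\text{ and }Y<1/\xi.\tag{7}$$

**5. The simulator.** With probability $\xi$, output a uniformly random leaf. Otherwise run the procedure, and output any leaf if it aborts.

If $P(w)<\tau$, then $Q(w)\ge\tau>P(w)$. If $P(w)\ge\tau$, use $\mathbf 1\{Y<1/\xi\}/Y\ge1/Y-\xi$. Together with (6), (7) and Jensen's inequality, this gives
$$Q(w)\ge(1-\xi)(e^{-\xi}-\xi)\frac{P(w)}\Gamma\ge(1-3\xi)\frac{P(w)}\Gamma .$$
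Taking $\xi=\varepsilon/3$ proves (a).

**6. The predictor.** Keep one seed for the whole episode, and let $S=\lceil|\mathcal O|\Gamma R/\xi^2\rceil$. For a history $h$ with $|h|<n$, at most one partial run ends by expanding $h$. It is found by keeping the prefix of $h$ and rejecting all offers. Let $\omega_r(h)$ be its probability, or zero if it does not exist. The sum $\sum_h\omega_r(h)$ is the expected number of expansions, so it is at most $R$.

If the partial run does not exist, predict uniformly. Otherwise complete it $S$ times with independent coins. Let $a=\sigma(h)$, and let $N_o$ count the outputs that begin with $hao$. Predict
$$\hat p(o)=\frac{N_o+1}{\sum_{o'}N_{o'}+|\mathcal O|}.$$

Call $(r,w)$ *good* if the conditions in (7) hold. Let $hao$ be a prefix of such a $w$. Every run that outputs an extension of $h$ passes through the partial run. Hence $N_o$ is binomial with parameter $Q_r(hao)/\omega_r(h)$, and $\sum_{o'}N_{o'}$ has mean $SQ_r(h)/\omega_r(h)$. A binomial variable $N$ with parameters $S,p$ satisfies $\mathbb E[1/(N+1)]\le1/(Sp)$. Applying Jensen's inequality to numerator and denominator,
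$$\mathbb E\big[-\log\hat p(o)\,\big|\,r\big]\le\log\frac{Q_r(h)}{Q_r(hao)}+\frac{|\mathcal O|\,\omega_r(h)}{S\,Q_r(h)}.$$
Sum along $w$ and apply (7). For a good pair, the expected log-loss exceeds $-\log P(w)$ by at most
$$\log\Gamma+\log Y+\frac{|\mathcal O|}S\sum_{h\text{ proper prefix of }w}\frac{\omega_r(h)}{Q_r(h)}.\tag{8}$$

Now average over $r$ and $w\sim P$.

- By (6) and Markov's inequality, bad pairs have probability at most $\xi+\xi e^\xi\le3\xi$. Their loss is at most $n\log(S+|\mathcal O|)$.
- Since $\log Y\le Y-1$, the second term of (8) contributes at most $e^\xi-1+3\xi\le5\xi$.
- Good pairs have $P(w)\le\Gamma Q_r(w)/\xi$. So the last term contributes at most $|\mathcal O|\Gamma R/(S\xi)\le\xi$.

The expected excess log-loss equals the sum of divergences in (b). It is at most
$$\log\Gamma+6\xi+3\xi n\log(S+|\mathcal O|).$$
Since $S$ is polynomial in $n,|\mathcal O|,K,1/\xi$, an inverse-polynomial $\xi$ makes this at most $\log\Gamma+\varepsilon$. ∎

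## C Proofs of Theorem 2 and Corollaries 1 and 2

### C.1 Proof of Theorem 2

Fix $n$. Let $\mathcal C$ be the set of environments in which the agent's preferences satisfy (1) up to depth $n$. We may assume it is nonempty. Define
$$s(w)=\sup_{P\in\mathcal C}P(w)\quad(|w|=n),\qquad s(h)=\max_a\sum_os(hao)\quad(|h|<n).$$
By backward induction, $s(\varnothing)$ is the sum of $s(w)$ over the leaves of some plan. The simulator for that plan has the same law $Q$ for every $P\in\mathcal C$. So $s(w)\le\Gamma Q(w)/(1-\varepsilon)$ on these leaves. Summing and letting $\varepsilon\to0$ gives $s(\varnothing)\le\Gamma$.

Choose distributions with $\widehat P(o\mid h,a)\ge s(hao)/s(h)$, arbitrary when $s(h)=0$. For $|w|=n$ and $P\in\mathcal C$,
$$\widehat P(w)\ge s(w)/s(\varnothing)\ge P(w)/\Gamma.$$
Summing over extensions gives the same inequality for shorter words.

For unbounded depth, take a pointwise convergent subsequence of these models as $n\to\infty$. Finally, under any policy, the sum of the first $n$ divergences equals $\mathbb E\log(P(H_n)/\widehat P(H_n))$, which is at most $\log\Gamma$. ∎

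### C.2 Proof of Corollary 1

The model of Theorem 2 depends only on the preferences, hence only on $M(h)$. Call it $\widehat P_{M(h)}$. The conditional law of $F$ given $M(H)$ minimizes the expected divergence among all laws that depend only on $M(H)$. Therefore
$$I(H;F\mid M(H))\le\mathbb E\log\frac{P_H(F)}{\widehat P_{M(H)}(F)}\le\log\Gamma.\qquad∎$$

### C.3 Proof of Corollary 2

Fix an action sequence of length $n'\ge n$ whose first action differs from $\sigma(\varnothing)$. Order the words that follow it lexicographically, and let $I_x$ consist of the first $x$ of them. Each word has probability at most $\alpha=(1-\kappa)^{n'}$, and $I_x$ is described by at most $n'|\mathcal O|$ prefixes.

Every option $U$ that the procedure compares starts with $\sigma(\varnothing)$. So Lemma 1 applies to the observation goal $U\cup I_x$. Declare $U$ preferred when $I_x$ is empty, and $I_x$ preferred when it is full. Both conventions satisfy (1). Binary search then finds an index $x(U)$ with
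$$P(I_{x(U)})\le KP(U),\qquad P(U)\le KP(I_{x(U)+1}).$$

Prefer $U$ to $W$ when $x(U)\ge x(W)$, and otherwise prefer $W$. Then
$$P(\text{other})\le K^2P(\text{preferred})+K\alpha.$$
This implies (1) with $K'=2K^2$ whenever one side has probability at least $2K\alpha$. Choose $n'$ so that $2K\alpha\le\tau/K'^2$. By the last sentence of Step 1 in Appendix B, that proof applies with $K'$. ∎

## D Proof of Proposition 1

In (a) and (c) the environments ignore actions, and we identify options with subsets of $\mathcal O^n$. Each agent follows the plan of the option it names.

**(a)** List $\mathcal O^n$ as $w_1,w_2,\dots$ and put $\beta=K/(K+1)$. Define $P^j(w_i)=(1-\beta)\beta^{i-1}$ for $i<j$, and $P^j(w_j)=\beta^{j-1}$. For all $i$ and $j$,
$$\sum_{i'>i}P^j(w_{i'})\le KP^j(w_i).$$
Let the agent name the option containing the earliest element of the symmetric difference. The other option is then at most $K$ times as likely, so the agent is $\delta$-competent in every $P^j$. If $P^j\le C\widehat P$ for all $j$, then $C\ge\sum_{j\le|\mathcal O|^n}\beta^{j-1}$. This tends to $K+1$.

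**(b)** Name an option by a fair coin.

**(c)** Let the agent name the larger set $U$, with $|U|\ge|W|$. Form $S\subseteq\mathcal O^n$ by including each sequence independently with probability $2^{-k}$, and let $P$ be uniform on $S$. Put $X=|S\cap U|$, $X'=|S\cap W|$ and $\mu=2^{-k}|U|$. We may assume $\mu>0$.

The regret is zero if $X'=0$, and $(1-X/X')_+$ otherwise. It is at most $\mathbf 1\{X'\ge1\}$. It is also at most $(|X-\mu|+(X'-\mu)_+)/\mu$. Its mean is therefore at most $\min\{\mu,2\mu^{-1/2}\}$, and these bounds sum to less than $9$ over all $k$.

Average over the goal. Some $k\in[n/4,n/2]$ then has expected average regret $O(1/n)$. Under any fixed plan, $\mathbb E\widehat P(S)=2^{-k}$. For large $n$, Markov's inequality gives a nonempty $S$ with average regret $O(1/n)$ and $\widehat P(S)\le2^{2-k}$. The total error is at least $-\log\widehat P(S)=\Omega(n)$.

**(d)** Fix an action $a$. Let every other action make all observations from then on equal to one fixed symbol. While only $a$ has been played, let the observations have an arbitrary law. At any such history, leaving $a$ has optimal value $0$ or $1$, and this value does not depend on that law. It is optimal to leave when doing so wins for certain, and to play $a$ otherwise. ∎

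## E Proof of Theorem 3

**(a)** Suppose $\overline P(z)>\overline{P'}(z)$ for some word $z$. Play a fixed first action and then uniformly random actions. By the ergodic theorem for finite Markov chains, the frequency of $z$ as a subword converges almost surely. The limit is $|\mathcal A|^{-|z|}\overline P(z)$ in the first environment and $|\mathcal A|^{-|z|}\overline{P'}(z)$ in the second. By Fubini's theorem, some fixed sequence of later actions has this property for both environments and every first action.

Take $a\ne a'$. Let $U_n$ contain the words of length $n$ that play $a$, then follow this sequence, and have frequency above the midpoint of the two limits. Define $W_n$ in the same way, with $a'$ and frequency below the midpoint. The probabilities of $(U_n,W_n)$ tend to $(1,0)$ in $P$ and to $(0,1)$ in $P'$. For large $n$, either preference on the goal $U_n\cup W_n$ violates (1) in one of the environments.

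**(b)** Suppose $KP'(u)<p<P(u)/K$ for some word $u$ and number $p$. Then $u\neq\varnothing$. Fix a long action sequence whose first action differs from that of $u$. Form $W$ by including each word that follows it independently with probability $p$.

Both $P(W)$ and $P'(W)$ have mean $p$. By noisiness, their variances tend to zero with the length. So some $W$ has $P(u)>KP(W)$ and $P'(W)>KP'(u)$. Either preference on $\{u\}\cup W$ violates (1).

For the converse, the two POMDPs define the same environment. ∎

## F Two lemmas on regular POMDPs

The stability estimates below are standard (Cappé et al., 2005). We include the short proofs.

**Lemma 2.** Almost every POMDP is regular. Each regular POMDP has constants $\kappa\in(0,\tfrac12)$, $c_0>0$ and $k_0$ such that the following hold for all beliefs $b,b'$, with $d=\|b-b'\|_1$.

1. $\kappa\le P_b(ao)\le1-\kappa$ for all $a,o$.
2. $P_{b'}(w)\ge\kappa P_b(w)$ and $|\log(P_{b'}(w)/P_b(w))|\le d/\kappa$ for all $w$.
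3. $\|F_y(b)-F_y(b')\|_1\le(2/\kappa)(1-\kappa)^{|y|}d$ for all $y$.
4. For each $k\ge k_0$, some $z\in\Sigma^k$ has $\log(P_{b'}(z)/P_b(z))\ge c_0d$.

*Proof.* Fix $a,o$. The determinant of $[P_x((ao)^i)]_{x,\,0\le i<|\mathcal X|}$ is a polynomial in $(T,Z)$. When $a$ leaves the state unchanged and the numbers $Z(o\mid x)$ are distinct, it is a nonzero Vandermonde determinant. Hence it is nonzero almost everywhere.

Take $\kappa$ below all entries of $T$ and $Z$. Item 1 is immediate. Since $T(\cdot\mid x,a)\ge\kappa T(\cdot\mid x',a)$, we have $P_x(w)\ge\kappa P_{x'}(w)$ for all $x,x'$. This and $|P_b(w)-P_{b'}(w)|\le d\max_xP_x(w)$ give item 2.

Given $y$, the hidden states form a Markov chain whose kernels do not depend on $b$. Each kernel has rows proportional to $T(x'\mid x,a)\beta(x')$ for a positive function $\beta$. Every row dominates $\kappa\beta/\sum\beta$, so each kernel contracts $\ell_1$ distance by $1-\kappa$. The initial laws $b(x)P_x(y)/P_b(y)$ and $b'(x)P_x(y)/P_{b'}(y)$ differ by at most $2d/\kappa$. This gives item 3.

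By linear independence, the map $b'-b\mapsto(P_{b'}(z)-P_b(z))_{z\in\Sigma^{k_0}}$ is injective for some $k_0\ge1$. Its coordinates sum to zero, so one of them is at least $c_0d$, for a suitable $c_0$. The corresponding log-ratio is also at least $c_0d$. Every word has a one-step extension whose ratio is at least as large. This gives item 4. ∎

From now on the agent is recurrent and $\delta$-competent up to some depth. We consider only pairs $(h,G)$ for which $|h|$ plus the depth of $G$ is within that bound. Let $V^\pi(h,G)$ and $V^\star(h,G)$ be the values after $h$ when the remaining goal is $G$. Define the *log-regret*
$$\mathcal R(h,G)=\log\frac{V^\star(h,G)}{V^\pi(h,G)}.$$
The goal $hG$ has optimal value $P(h)V^\star(h,G)$, and the agent attains at most $P(h)V^\pi(h,G)$ on it. Hence $0\le\mathcal R(h,G)\le\Lambda$.

The next lemma puts one new decision in front of given goals, while preserving the regret they already cause.

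**Lemma 3 (Adding one decision).** There are constants $k,c,C_1$, depending only on the POMDP, with the following property. Let $B\ge1$ and $\eta\in(0,\tfrac12]$, and put
$$\theta=\tfrac12\kappa^{k+1}e^{-\Lambda},\qquad B_0=4/\kappa^2,\qquad \ell=\lceil C_1(\Lambda+\log(B/\eta))\rceil\ge k.$$
Let $h$ be a history. Let $G_y$, $y\in\Sigma^\ell$, be goals of a common depth $i$ with $V^\star(hy,G_y)\in[v,Bv]$, where $v>0$.

For $z\in\Sigma^k$, let $\Psi_z$ be the mean of $\mathcal R(hy,G_y)$ when $y$ is generated after $h$ by uniform actions and conditioned to begin with $z$. Call a goal of depth $\ell+i$ *calibrated* at a history if its optimal value there lies in $[\theta v,B_0\theta v]$.

(a) For each $z$, some goal $G$ calibrated at $h$ has $\mathcal R(h,G)\ge\Psi_z-2\eta$.

(b) If $M(h')=M(h)$, some goal $G$ calibrated at both histories has
$$\max\{\mathcal R(h,G),\mathcal R(h',G)\}\ge\min_z\Psi_z+c\,\|b(h)-b(h')\|_1-2\eta.$$

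*Proof.* The constant $k\ge k_0$ is fixed in Step 3, and $C_1$ is chosen after it. Put $s_0=\kappa^ke^{-\Lambda}v$.

**1. A branch of prescribed value.** Fix $z$ and a target $s\in[\kappa s_0,s_0]$. By averaging, some action sequence of length $\ell$ extending that of $z$ makes the conditional mean of $\mathcal R(hy,G_y)$ at least $\Psi_z$. Let $y$ range over the extensions of $z$ with these actions. By Jensen's inequality,
$$\bar S:=\sum_y\frac{P_h(y)}{P_h(z)}\,e^{\mathcal R(hy,G_y)}\in[e^{\Psi_z},e^\Lambda].$$

Form a set $\mathcal Y$ by including each $y$ independently with probability
$$\frac{s\,e^{\mathcal R(hy,G_y)}}{P_h(z)\,\bar S\,V^\star(hy,G_y)}\le\frac{s\,e^\Lambda}{\kappa^kv}\le1.$$
Consider the sums
$$A^\star_z(h)=\sum_{y\in\mathcal Y}P_h(y)V^\star(hy,G_y),\qquad A^\pi_z(h)=\sum_{y\in\mathcal Y}P_h(y)V^\pi(hy,G_y).$$
Their means are $s$ and $s/\bar S$. Each term is at most $(1-\kappa)^\ell Bv$. So for each sum, the variance divided by the squared mean is at most $(1-\kappa)^\ell Be^{2\Lambda}\kappa^{-k-1}$. For large $C_1$ this is at most $\eta^2/10$.

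By Chebyshev's inequality, some $\mathcal Y$ puts both sums within a factor $1\pm\eta/2$ of their means. For this choice,
$$se^{-\eta}\le A_z^\star(h)\le se^\eta,\qquad A_z^\pi(h)\le se^{\eta-\Psi_z}.\tag{9}$$
Let $G^z=\bigcup_{y\in\mathcal Y}yG_y$. Its optimal value at $h$ is $A^\star_z(h)$. The remaining goal after $y$ is $G_y$, so the agent attains at most $A^\pi_z(h)$. Taking $s=s_0$ proves (a).

**2. Two branches that the histories rank differently.** Let $d=\|b(h)-b(h')\|_1$ and $L_z=\log(P_{h'}(z)/P_h(z))$. By Lemma 2, choose $z$ with $L_z\ge c_0d$. Choose $z'\in\Sigma^k$ with a different first action and $L_{z'}\le0$. Such a word exists because both laws sum to one along any action sequence. Then
$$L:=L_z-L_{z'}\in[c_0d,\ 2\log(1/\kappa)].$$

Build $G^z$ with target $s_0e^{-L/2}$ and $G^{z'}$ with target $s_0$. Let $G=G^z\cup G^{z'}$. Its optimal value lies in $[s_0/2,2s_0]$ at $h$. By Lemma 2(2) it lies in $[\kappa s_0/2,2s_0/\kappa]$ at $h'$. So $G$ is calibrated at both.

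Put $\zeta=2\kappa^{-2}(1-\kappa)^kd$. By Lemma 2(2) and (3), every word $w$ beginning with $z$ satisfies
$$\big|\log(P_{h'}(w)/P_h(w))-L_z\big|\le\zeta.$$
The quantity $A_z^\star$ is a maximum of sums of such word probabilities. The quantity $A_z^\pi$ is a nonnegative combination of them. Its coefficients are the same at $h$ and $h'$, because equal memories remain equal after equal inputs. So both quantities are multiplied by a factor in $[e^{L_z-\zeta},e^{L_z+\zeta}]$ when $h$ is replaced by $h'$. The same holds for $z'$.

**3. The agent loses at one of the histories.** The probability $q$ of playing the first action of $z$ is the same at $h$ and $h'$. At either history, the agent attains at most $qA_z^\pi+(1-q)A_{z'}^\pi$. Put $\Psi=\min\{\Psi_z,\Psi_{z'}\}$ and
$$\chi(L)=-\log\frac{1+e^{-L/2}}2.$$

If $q\ge1/2$, then (9) gives
$$V^\star(h,G)\ge s_0e^{-\eta},\qquad V^\pi(h,G)\le s_0e^{\eta-\Psi-\chi(L)}.$$
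If $q<1/2$, put $s'=s_0e^{L_{z'}+L/2}$. Multiplying the two targets by $e^{L_z}$ and $e^{L_{z'}}$ turns them into $s'$ and $s'e^{-L/2}$. Hence
$$V^\star(h',G)\ge s'e^{-\eta-\zeta},\qquad V^\pi(h',G)\le s'e^{\eta+\zeta-\Psi-\chi(L)}.$$
In both cases, one log-regret is at least $\Psi+\chi(L)-2\zeta-2\eta$.

The function $\chi$ is concave and strictly increasing, with $\chi(0)=0$. So $\chi(L)\ge c_1L$ on $[0,2\log(1/\kappa)]$, where $c_1>0$ depends only on $\kappa$. Fix $k$ so that $4\kappa^{-2}(1-\kappa)^k\le c_0c_1/2$. Then (b) holds with $c=c_0c_1/2$. ∎

## G Proofs of Theorem 4 and Corollary 3

### G.1 Proof of Theorem 4

Use Lemma 3 with $B=B_0$ and $\eta=1/(2n)$, so that $\ell=O(\Lambda+\log2n)$. If $\ell>n$, the left side of (2) is at most $2\ell$ and we are done. Otherwise let $J=\lfloor n/\ell\rfloor$.

**1. A bounded potential.** For $|h|+j\ell\le2n$, define
$$\Phi_j(h)=\max\big\{\mathcal R(h,G):\ G\subseteq\Sigma^{j\ell},\ \theta^j\le V^\star(h,G)\le B_0\theta^j\big\}\in[0,\Lambda].$$
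For $j=0$ the goal $\{\varnothing\}$ qualifies. For $j\ge1$, Lemma 3(a) and induction show that some goal qualifies.

**2. Aliasing lowers the potential.** Let $|h|<n$ and $1\le j\le J$. Apply Lemma 3 with goals $G_y$ that attain $\Phi_{j-1}(hy)$. Write $\Psi_{j,z}(h)$ for the resulting means, and put
$$D_j(h)=\sum_{z\in\Sigma^k}\big(\Phi_j(h)-\Psi_{j,z}(h)+2\eta\big).$$
By part (a), every summand is nonnegative.

Suppose $M(h)=M(h')$ and $|h'|<n$. By symmetry, assume $\Phi_j(h)\ge\Phi_j(h')$. The goal in part (b) qualifies at both histories, so both of its log-regrets are at most $\Phi_j(h)$. Hence
$$c\,\|b(h)-b(h')\|_1\le\Phi_j(h)-\min_z\Psi_{j,z}(h)+2\eta\le D_j(h)+D_j(h').\tag{10}$$

**3. The decoder.** Let $\bar D(h)=\frac1J\sum_{j=1}^JD_j(h)$. For each memory state reached by a history shorter than $n$, choose such a history with the least $\bar D$. Let $\varphi$ return its posterior. Define $\varphi$ arbitrarily on other states. Averaging (10) over $j$ gives
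$$\|\varphi(M(h))-b(h)\|_1\le2\bar D(h)/c.\tag{11}$$

**4. Summing over time.** Under uniform actions, each $z$ has conditional probability at least $(\kappa/|\mathcal A|)^k$. The summands of $D_j$ are nonnegative, so
$$\mathbb E D_j(H_t)\le(|\mathcal A|/\kappa)^k\big(\mathbb E\Phi_j(H_t)-\mathbb E\Phi_{j-1}(H_{t+\ell})+2\eta\big).$$
Sum over $1\le j\le J$ and $0\le t<n$. When $j<J$ and $t\ge\ell$, the term $\mathbb E\Phi_j(H_t)$ cancels against the negative term with index $(j+1,t-\ell)$. At most $n+J\ell$ positive terms of this kind remain, each at most $\Lambda$. Since $n/J\le2\ell$,
$$\sum_{t<n}\mathbb E\bar D(H_t)\le(|\mathcal A|/\kappa)^k(3\ell\Lambda+1).$$
Together with (11), this proves (2). ∎

### G.2 Proof of Corollary 3

Let $e_t=\|\varphi(M_t)-b(H_t)\|_1$. We have $b(H_{t+1})=F_{Y_t}(b(H_t))$. By Lemma 2(3), the first summand is at most $e_{t+1}+(2/\kappa)e_t$. The second is at most the sum of the two agents' decoding errors. Now apply (2). ∎

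## H Proof of Theorem 5

The sets in the definition of $\mathcal B$ are nonempty, compact and nested. So $\mathcal B$ is nonempty, and every $F_y$ maps it into itself. By Lemma 2(3), each $b(h)$ lies within $(4/\kappa)(1-\kappa)^{|h|}$ of $\mathcal B$.

**1. Lower bound.** Let $\varepsilon=C\log n/n\ge4/n$, and suppose the agent has fewer than $\mathcal N(\varepsilon)$ memory states. Choose $L=O(\log n)$ with $(4/\kappa)(1-\kappa)^L\le1/n$.

For any history $h$, each point of $\mathcal B$ is within $1/n$ of $b(hu)$ for some $u\in\Sigma^L$. By the pigeonhole principle, there are $u,u'\in\Sigma^L$ with
$$M(hu)=M(hu'),\qquad\|b(hu)-b(hu')\|_1>\varepsilon/2.\tag{12}$$

Use Lemma 3 with $B=B_0\kappa^{-L}$ and $\eta=1/(2n)$, so that $\ell=O(\log n)$. Let $c$ be the constant of that lemma, and put $v_j=(\theta\kappa^L)^j$. We claim that whenever $|h|+j(L+\ell)\le n$, some goal $G$ of depth $j(L+\ell)$ satisfies
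$$V^\star(h,G)\in[v_j,Bv_j],\qquad\mathcal R(h,G)\ge j\,(c\varepsilon/2-1/n).$$

For $j=0$, take $\{\varnothing\}$. For the inductive step, choose $u,u'$ by (12). Apply Lemma 3(b) at $hu$ and $hu'$, with the goals that the claim for $j-1$ supplies at the histories $huy$. We obtain a goal $G'$ with the required log-regret at one of the two histories. Call it $hu''$. The optimal value of $G'$ there lies in $[\theta v_{j-1},B_0\theta v_{j-1}]$. The goal $u''G'$ at $h$ has at least the same log-regret, and its optimal value is multiplied by $P_h(u'')\in[\kappa^L,1]$. This proves the claim.

Take $h=\varnothing$ and $j=\lfloor n/(L+\ell)\rfloor=\Omega(n/\log n)$. Neither $L$ nor $\ell$ depends on $C$. For large $C$ the log-regret exceeds $\Lambda$, a contradiction.

**2. Upper bound.** Now let $\varepsilon>0$ be arbitrary. A largest $\varepsilon$-separated subset of $\mathcal B$ is an $\varepsilon$-net of $\mathcal B$. The memory stores histories shorter than $t_0$ exactly. At time $t_0$ it moves to the net point nearest the posterior. From then on it applies Bayes' rule and rounds to the net. Let $\hat b_t$ be the belief it represents.

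The first rounding error is at most $(4/\kappa)(1-\kappa)^{t_0}+\varepsilon$. Each later one is at most $\varepsilon$, because $\mathcal B$ is invariant. By Lemma 2(3), the effect of each error decays geometrically. So along every history,
$$\sum_{t<n}\|\hat b_t-b(h_t)\|_1=O\big((1-\kappa)^{t_0}+n\varepsilon\big).$$

Let $\widehat P$ be the environment that predicts each observation from $\hat b_t$. Take $t_0$ a large constant and $\varepsilon$ a small constant multiple of $1/n$. By Lemma 2(2),
$$|\log(\widehat P(w)/P(w))|\le\Lambda/2\qquad\text{for all }|w|\le n.$$

The predictions of $\widehat P$ depend only on the memory. Backward induction therefore gives an optimal policy for $\widehat P$ that depends only on the memory and the remaining goal. Every policy has values in $P$ and $\widehat P$ that agree within a factor $e^{\Lambda/2}$. So this policy attains at least $e^{-\Lambda}=1-\delta$ times the optimum in $P$. It uses at most $\mathcal N(\varepsilon)+|\Sigma|^{t_0}$ memory states.

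Finally, if $\mathcal B$ has box dimension $D$, then $\mathcal N(\varepsilon)=\varepsilon^{-D+o(1)}$, and both bounds are $n^{D+o(1)}$. ∎
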